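\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\begin{document}
\title[Variance bounds under convex interactions]{Hazard Rate Variance Bounds and Deviation Inequalities under Convex Interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X$ have density proportional to $\exp(-\sum_iV_i(x_i)-W(x))$, where $V_1,\dots,V_n$ and $W$ are even and convex. We prove that
\[
\Var f(X)\le 4\sum_{i=1}^n\E\,\frac{(\partial_if(X))^2}{V_i'(X_i)^2+2V_i''(X_i)} .
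\]
For $C^2$ potentials on $\R$, the denominators cannot be increased even when $W=0$. When the $V_i'$ are concave on $(0,\infty)$, it follows that the hazard rate inequality obtained by Tanguy for independent variables, by transport of the symmetric exponential law, holds with the same constant under every even convex interaction. We also prove a version without symmetry under a moment condition. In the even case we obtain deviation inequalities for all order statistics, with applications to superconcentration in $\phi^4$ models and random surfaces.
\end{abstract}
\maketitle

\section{Introduction}

We begin with the basic example of superconcentration (cf. \cite{Chatt}). For the maximum of $n$ independent standard Gaussian variables, the Poincar\'e inequality bounds the variance by $1$, whereas its true order is $1/\log n$. One way to see the missing factor is to put weights in the Poincar\'e inequality, so that a coordinate contributes less when it is large.

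Tanguy \cite{Tan} obtained such weights by transport on the line, in the spirit of \cite{Goz}. For a law $\mu$ on $\R$ with density $h$, let $\kappa_\mu(x)=h(x)/\mu([x,\infty))$ be its hazard rate. Let $\nu$ have Poincar\'e constant $C_\nu$, let $t$ be the monotone map sending $\nu$ to $\mu$, and put $T(x)=(t(x_1),\dots,t(x_n))$. The main theorem of \cite{Tan} states that, for $\xi$ with law $\nu^n$,
\begin{equation}\label{eq.T}
\Var f(T\xi)\le C_\nu\sum_{i=1}^n\E\bigg[(\partial_if)^2(T\xi)\bigg(\frac{\kappa_\nu(\xi_i)}{\kappa_\mu(t(\xi_i))}\bigg)^2\bigg].
\end{equation}
If $\nu$ is the symmetric exponential law, $\mu$ is even and $X$ has law $\mu^n$, this becomes
\begin{equation}\label{eq.H}
\Var f(X)\le C\sum_{i=1}^n\E\,\frac{(\partial_if(X))^2}{\kappa_\mu(|X_i|)^2},
\end{equation}
with $C=4$. Combining \eqref{eq.T} with Harris's inequality, Tanguy also bounds the upper tail of the maximum. Both arguments use the independence of the coordinates.

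In this note we replace independence by convexity of the interaction. The setting is the following. For $i=1,\dots,n$, let $V_i$ be a finite convex function on an open interval $I_i$, and let $I=\prod_iI_i$. Let $W:\R^n\to(-\infty,\infty]$ be convex. The random vector $X$ has law
\begin{equation}\label{eq.rho}
d\rho(x)=\frac1Z\exp\Big(-\sum_{i=1}^nV_i(x_i)-W(x)\Big)1_I(x)\,dx,\qquad 0<Z<\infty .
\end{equation}
We speak of the \emph{even case} when the $I_i$ are symmetric, the $V_i$ are even and $W(-x)=W(x)$. No invariance of $W$ under the sign change of a single coordinate is required, and no bound on its size. The derivatives $V_i'$ and $V_i''$ are taken almost everywhere, with the conventions $0/0=0$ and $a/0=\infty$ for $a>0$.

Our main result is the following.

\begin{thm}\label{thm.main}
In the even case, every locally Lipschitz $f:I\to\R$ satisfies
\begin{equation}\label{eq.main}
\Var f(X)\le 4\sum_{i=1}^n\E\,\frac{(\partial_if(X))^2}{V_i'(X_i)^2+2V_i''(X_i)} .
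\end{equation}
\end{thm}

The weights depend neither on $W$ nor on $n$. If $V_i$ is of class $C^2$ on $\R$, the $i$-th denominator cannot be increased on any set of positive measure (Proposition \ref{prop.opt}). In particular the constant $4$ is optimal.

The Brascamp--Lieb inequality \cite{BL} gives the weights $1/V_i''$. The gain in \eqref{eq.main} is the term $V_i'^2$, which is responsible for superconcentration. Inequality \eqref{eq.main} follows from earlier work \cite{ABJ} when $V_i'\,\partial_iW\ge0$ for all $i$, and in particular when $W=0$. The content of the theorem is that this sign condition can be dropped (see Section \ref{sec.comp}).

Theorem \ref{thm.main} lets us decide, for a large class of log-concave laws, whether \eqref{eq.H} survives interactions.

\begin{cor}\label{cor.hazard}
Let $V:\R\to\R$ be even and convex, let $\mu$ be a probability measure with density proportional to $e^{-V}$, and take $V_i=V$ for all $i$ in \eqref{eq.rho}.
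\begin{enumerate}
\item If $V'$ is concave on $(0,\infty)$, then $\kappa_\mu(|x|)^2\le V'(x)^2+2V''(x)$ almost everywhere. Hence \eqref{eq.H} holds with $C=4$ for every $n$ and every even convex $W$.
\item Suppose that $V$ is $C^2$ and $V''=O(V'^2)$ at infinity. There is a constant $C$ such that \eqref{eq.H} holds for every $n$ and every even convex $W$ if and only if $V''(0)>0$.
\end{enumerate}
\end{cor}

The first part covers $V(x)=|x|^\alpha/\alpha$ for $1\le\alpha\le2$. For $\alpha>2$, the second part shows that some loss near the origin is unavoidable. Theorem \ref{thm.main} still gives the hazard rate weight at infinity in that case, and this is all that matters for extremes.

Next come deviation inequalities. They are two-sided, and no association or monotonicity assumption is needed. In the even case, normalize $V_i(0)=0$ and set
\[
\Phi_i(s)=\operatorname{sign}(s)V_i(s),\qquad Y=(\Phi_1(X_1),\dots,\Phi_n(X_n)).
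\]

\begin{thm}\label{thm.dev}
In the even case, every $1$-Lipschitz $G:\R^n\to\R$ satisfies
\begin{equation}\label{eq.dev}
\Var G(Y)\le4,\qquad \p\big(G(Y)-\E G(Y)\ge r\big)\le(2r+1)e^{1-r},\quad r\ge0 .
\end{equation}
Suppose moreover that $V_i=V$ for all $i$, and write $\Phi=\Phi_i$. Let $M$ be any order statistic of $(X_i)$ or of $(|X_i|)$. If $b>0$ satisfies $V(b)=\E\Phi(M)>0$, then, with $V'(b)$ the right derivative,
\begin{equation}\label{eq.devM}
\E(M-b)^2\le\frac{16\,b^2}{V(b)^2},\qquad \p\big(V'(b)(M-b)\ge r\big)\le(2r+1)e^{1-r},\quad r\ge0 .
\end{equation}
\end{thm}

The exponent $-r$ in \eqref{eq.dev} is that of the right tail of the Gumbel law. It cannot be replaced by $-cr$ with $c>1$, since $\E e^{V(X)}=\infty$ when $n=1$, $I_1=\R$ and $W=0$.

Some hypothesis such as evenness is needed in Theorem \ref{thm.main}. A linear $W$ translates a Gaussian vector, and a large translation makes the right-hand side of \eqref{eq.main} arbitrarily small for $f(x)=x_1$. Without symmetry we prove the following.

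\begin{thm}\label{thm.nosym}
Let $X$ have law \eqref{eq.rho}, and suppose that $K_i=\E[V_i'(X_i)^2/V_i''(X_i)]$ is finite for every $i$. Put $\theta_i=2/(2+K_i)$. Then every locally Lipschitz $f:I\to\R$ satisfies
\[
\Var f(X)\le 4\sum_{i=1}^n\E\,\frac{(\partial_if(X))^2}{\theta_iV_i'(X_i)^2+2V_i''(X_i)} .
\]
\end{thm}

As an illustration of the even case, let $X$ have density proportional to $\exp(-\frac14\sum_ix_i^4-\frac12\langle Ax,x\rangle)$, where $A$ is any positive semidefinite matrix with diagonal entries at most $1$. We show in Section \ref{sec.app} that, for $n$ larger than a numerical constant,
\[
\Var\Big(\max_{i\le n}X_i\Big)\le\frac{C}{(\log n)^{3/2}},
\]
with $C$ numerical. This is the exact order for $A=0$.

\begin{rem}
Theorem \ref{thm.main} can be written in the transport form \eqref{eq.T}. Let $\nu$ have density proportional to $e^{-V}$, with $V$ even and convex, and let $\xi$ have density proportional to $e^{-W}$ with respect to $\nu^n$, with $W$ even and convex. If $t$ is locally Lipschitz, then $t'=\kappa_\nu/\kappa_\mu\circ t$. Applying \eqref{eq.main} to $f\circ T$ gives \eqref{eq.T} with $C_\nu$ replaced by $4/(V'^2+2V'')(\xi_i)$ inside the expectation. For the symmetric exponential law this factor equals $C_\nu=4$, so that case of \eqref{eq.T} is contained in Theorem \ref{thm.main} for every such target $\mu$. We make no claim about reference measures that are not log-concave.
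\end{rem}

\section{Tools and proofs of the main results}

\subsection{Basic facts}\label{sec.basic}

We use the $L^2$ method for a diffusion whose metric is given by the weights. Throughout this subsection, $\Omega=\prod_iJ_i$ is a product of bounded open intervals, and $\pi$ is a probability measure on $\Omega$ with density $e^{-U}$, $U\in C^\infty(\Omega)$. For each $i$, $q_i$ is a smooth function on $J_i$ such that
\begin{equation}\label{eq.complete}
q_i(s)\ge\delta\,\dist(s,\partial J_i)^{-2}
\end{equation}
for some $\delta>0$. We regard $q_i$ as a function of $x_i$ on $\Omega$. Set $D_i=\partial_i-\partial_iU$ and
\[
\Gamma(f,g)=\sum_i\frac{\partial_if\,\partial_ig}{q_i},\qquad \Gamma(f)=\Gamma(f,f),\qquad Lu=\sum_iD_i\Big(\frac{\partial_iu}{q_i}\Big).
\]
The adjoint of $\partial_i$ in $L^2(\pi)$ is $-D_i$. Hence $\int g\,Lu\,d\pi=-\int\Gamma(g,u)\,d\pi$ for $u\in C_c^\infty(\Omega)$ and $g$ locally Lipschitz.

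The first lemma is standard (compare \cite[Lemma 3]{CFM}). We include its proof for completeness.

\begin{lem}\label{lem.dual}
Let $\lambda>0$, and suppose that $\int(Lu)^2d\pi\ge\lambda\int\Gamma(u)\,d\pi$ for all $u\in C_c^\infty(\Omega)$. Then $\lambda\Var_\pi f\le\int\Gamma(f)\,d\pi$ for every Lipschitz $f$ on $\Omega$.
\end{lem}

\begin{proof}
We first check that $L(C_c^\infty(\Omega))$ is dense in the space of centered functions of $L^2(\pi)$. Let $h\in L^2(\pi)$ be orthogonal to it. By elliptic regularity, $h$ is smooth and $Lh=0$. By \eqref{eq.complete}, a primitive $y_i$ of $\sqrt{q_i}$ is a diffeomorphism from $J_i$ onto $\R$. Take $\chi\in C_c^\infty(\R^n)$ equal to $1$ near the origin, and let $\chi_R(x)=\chi(y_1(x_1)/R,\dots,y_n(x_n)/R)$. Then $\chi_R\in C_c^\infty(\Omega)$ and $\Gamma(\chi_R)\le\|\nabla\chi\|_\infty^2/R^2$. Since $\int\Gamma(h,\chi_R^2h)\,d\pi=0$,
\[
\int\Gamma(\chi_Rh)\,d\pi=\int h^2\,\Gamma(\chi_R)\,d\pi\longrightarrow0\qquad(R\to\infty).
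\]
Thus $h$ is constant, which proves the density.

Now choose $u_k\in C_c^\infty(\Omega)$ with $-Lu_k\to f-\int f\,d\pi$ in $L^2(\pi)$. By the Cauchy--Schwarz inequality and the hypothesis,
\[
\Var_\pi f=\lim_k\int\Gamma(f,u_k)\,d\pi\le\Big(\int\Gamma(f)\,d\pi\Big)^{1/2}\Big(\frac{\Var_\pi f}{\lambda}\Big)^{1/2}.\qedhere
\]
\end{proof}

The second lemma is a Bochner formula, written for the vector field $F$ rather than for $u$. In this form it involves only the Euclidean Hessian of $U$, and no first derivative of $U$ appears.

\begin{lem}\label{lem.bochner}
Let $u\in C_c^\infty(\Omega)$ and $F_i=\partial_iu/q_i$. Then
\[
\int(Lu)^2d\pi=\int\Big(\sum_iq_i\,\Gamma(F_i)+\langle\nabla^2U\,F,F\rangle\Big)d\pi .
\]
\end{lem}

\begin{proof}
We have $\partial_jD_i=D_i\partial_j-\partial_{ij}U$. Two integrations by parts give
\[
\int D_iF_i\,D_jF_j\,d\pi=\int\big(\partial_jF_i\,\partial_iF_j+\partial_{ij}U\,F_iF_j\big)\,d\pi .
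\]
For $i\ne j$ we have $q_i\partial_jF_i=\partial_{ij}u=q_j\partial_iF_j$, because $q_i$ depends only on $x_i$. Therefore $\partial_jF_i\,\partial_iF_j=(q_i/q_j)(\partial_jF_i)^2$, and this also holds for $i=j$. It remains to sum over $i$ and $j$.
\end{proof}

\subsection{Variance bounds}

The next proposition contains the main argument. We insert the unknown optimal constant into Lemma \ref{lem.bochner} and show that it improves itself unless it is already at least $1/4$.

\begin{prop}\label{prop.core}
Let $\Omega$, $\pi$ and $U$ be as above. For each $i$, let $\varphi_i$ and $d_i$ be smooth functions on $J_i$, with $\varphi_i$ bounded, such that for some $\delta>0$
\[
\nabla^2U(x)\succeq\diag(d_i(x_i)),\qquad|\varphi_i'|\le d_i,\qquad d_i(s)\ge\delta\,\dist(s,\partial J_i)^{-2}.
\]
Let $q_i=\theta_i\varphi_i^2+2d_i$, where one of the following holds:
\begin{enumerate}
\item[(a)] $\Omega=-\Omega$, $U$ and the $d_i$ are even, the $\varphi_i$ are odd, and $\theta_i=1$;
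\item[(b)] $\theta_i=2/(2+K_i)$, where $K_i=\int\varphi_i^2/d_i\,d\pi$.
\end{enumerate}
Then $\Var_\pi f\le4\int\Gamma(f)\,d\pi$ for every Lipschitz $f$ on $\Omega$.
\end{prop}

\begin{proof}
Let $\lambda$ be the largest number in $[0,1/4]$ such that
\begin{equation}\label{eq.lambda}
\lambda\Var_\pi g\le\int\Gamma(g)\,d\pi\qquad\text{for all Lipschitz }g\text{ on }\Omega .
\end{equation}
Fix $u\in C_c^\infty(\Omega)$ and put $F_i=\partial_iu/q_i$, so that $\Gamma(u)=\sum_iq_iF_i^2$.

\smallskip
\emph{Step 1: a pointwise inequality.} Let $\psi_i$ be either $\varphi_i(x_i)$ or $|\varphi_i(x_i)|$. In both cases $\psi_i^2=\varphi_i^2$ and $|\psi_i'|\le d_i$ almost everywhere, and $\psi_iF_i$ is Lipschitz. By the Cauchy--Schwarz inequality in $\R^2$,
\[
\theta_i\big(\psi_i\,\partial_iF_i+\psi_i'F_i\big)^2\le\big(\theta_i\varphi_i^2+2d_i\big)\Big((\partial_iF_i)^2+\frac{\theta_i}{2}d_iF_i^2\Big).
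\]
For $j\ne i$ we have $\theta_i(\partial_j(\psi_iF_i))^2\le q_i(\partial_jF_i)^2$. Divide the first inequality by $q_i$ and the others by $q_j$, and add them. This gives
\begin{equation}\label{eq.point}
\theta_i\,\Gamma(\psi_iF_i)\le q_i\,\Gamma(F_i)+\frac{\theta_i}{2}d_iF_i^2 .
\end{equation}
Set $m_i=\int\psi_iF_i\,d\pi$. We use Lemma \ref{lem.bochner} and \eqref{eq.point}, then \eqref{eq.lambda} for $g=\psi_iF_i$ together with $\theta_i\psi_i^2=q_i-2d_i$:
\begin{align}
\int(Lu)^2d\pi&\ge\sum_i\int\Big(\theta_i\,\Gamma(\psi_iF_i)+\Big(1-\frac{\theta_i}2\Big)d_iF_i^2\Big)d\pi\notag\\
&\ge\lambda\int\Gamma(u)\,d\pi+\sum_i\bigg[\Big(1-\frac{\theta_i}2-2\lambda\Big)\int d_iF_i^2\,d\pi-\lambda\theta_im_i^2\bigg].\label{eq.boot}
\end{align}

\smallskip
\emph{Step 2: the means $m_i$.} We claim that
\begin{equation}\label{eq.gain}
\int(Lu)^2d\pi\ge\lambda\int\Gamma(u)\,d\pi+\frac{1-4\lambda}{2}\sum_i\int d_iF_i^2\,d\pi .
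\end{equation}

In case (a), the $q_i$ are even. If $u$ is odd, then $F_i$ is even, and we choose $\psi_i=\varphi_i$. If $u$ is even, then $F_i$ is odd, and we choose $\psi_i=|\varphi_i|$. Either way $\psi_iF_i$ is odd, so $m_i=0$ and \eqref{eq.boot} is exactly \eqref{eq.gain}. The even and odd parts of a general $u$ are orthogonal for each of the three quadratic forms in \eqref{eq.gain}. So the claim holds for all $u$.

In case (b), choose $\psi_i=\varphi_i$. By the Cauchy--Schwarz inequality, $m_i^2\le K_i\int d_iF_i^2\,d\pi$. Since $2+\theta_iK_i=4-2\theta_i$ and $\theta_i\le1$,
\[
1-\frac{\theta_i}2-\lambda(2+\theta_iK_i)=\Big(1-\frac{\theta_i}2\Big)(1-4\lambda)\ge\frac{1-4\lambda}2 .
\]
So \eqref{eq.gain} again follows from \eqref{eq.boot}.

\smallskip
\emph{Step 3: conclusion.} The $\varphi_i$ are bounded and the $d_i$ are bounded below by a positive constant. Hence $d_i\ge c\,q_i$ for some $c>0$ and all $i$. Suppose that $\lambda<1/4$. Then \eqref{eq.gain} gives $\int(Lu)^2d\pi\ge\lambda'\int\Gamma(u)\,d\pi$ with $\lambda'=\lambda+c(1-4\lambda)/2>\lambda$. By Lemma \ref{lem.dual}, \eqref{eq.lambda} holds with $\lambda'$ in place of $\lambda$. This contradicts the choice of $\lambda$, so $\lambda=1/4$.
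\end{proof}

The constant $c$ of Step 3 has disappeared from the conclusion. This is what allows us to pass to the limit.

\begin{proof}[Proof of Theorems \ref{thm.main} and \ref{thm.nosym}]
For Theorem \ref{thm.main}, put $\theta_i=1$. Fix $\delta>0$ and a bounded box $\Omega=\prod_i(a_i,b_i)$ with $\overline\Omega\subset I$ and $\rho(\Omega)>0$, symmetric in the even case. The function $f$ is Lipschitz on $\Omega$. Let
\[
B_i(s)=-\delta\log\frac{4(s-a_i)(b_i-s)}{(b_i-a_i)^2}\ge0,\qquad\text{so that}\qquad B_i''(s)=\frac{\delta}{(s-a_i)^2}+\frac{\delta}{(b_i-s)^2}.
\]

Let $V_{i,k}$ be the convolution of $V_i$ with a standard even mollifier of width $1/k$. For large $k$ it is smooth and convex near $[a_i,b_i]$. On this interval $V_{i,k}\to V_i$ uniformly, the $V_{i,k}'$ are uniformly bounded, and $V_{i,k}'\to V_i'$ and $V_{i,k}''\to V_i''$ almost everywhere. The last assertion is Lebesgue's differentiation theorem for the measure $dV_i'$.

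Let $W_k$ be the mollification at scale $k^{-2}$ of $x\mapsto\inf_y\{W(y)+k|x-y|\}$. The function $W$ has an affine minorant. So for large $k$ the $W_k$ are smooth, convex and uniformly bounded below on $\Omega$, and they are even if $W$ is. They converge to $W$ outside the boundary of $\{W<\infty\}$, hence almost everywhere.

We apply Proposition \ref{prop.core} to the probability measure $\pi_k$ on $\Omega$ with density proportional to $\exp(-\sum_i(V_{i,k}+B_i)(x_i)-W_k(x))$, with
\[
\varphi_i=V_{i,k}',\qquad d_i=V_{i,k}''+B_i''.
\]
We use case (a) for Theorem \ref{thm.main} and case (b) for Theorem \ref{thm.nosym}. As $k\to\infty$, the density of $\pi_k$ converges boundedly, almost everywhere, to that of
\[
d\rho'=z^{-1}1_\Omega\,e^{-\sum_iB_i(x_i)}d\rho,
\]
where $z\in(0,1]$ is the normalizing constant. The functions $1/d_i$ and $\varphi_i^2/d_i$ are bounded uniformly in $k$. Dominated convergence therefore gives
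\[
\Var_{\rho'}f\le4\sum_i\int\frac{(\partial_if)^2}{\theta_i'V_i'^2+2V_i''+2B_i''}\,d\rho'.
\]
Here $\theta_i'=1$ in case (a). In case (b), $\theta_i'=2/(2+K_i')$ with
\[
K_i'=\int\frac{V_i'^2}{V_i''+B_i''}\,d\rho'\le\frac{K_i}{z}.
\]
In both cases $\theta_i'\ge z\theta_i$, and $\rho'\le\rho/z$. Hence
\[
\Var_{\rho'}f\le\frac4{z^2}\sum_i\int\frac{(\partial_if)^2}{\theta_iV_i'^2+2V_i''}\,d\rho .
\]
Let $\delta\to0$ and then $\Omega\uparrow I$, so that $z\to1$ and $d\rho'/d\rho\to1$ pointwise. We conclude by Fatou's lemma, applied to $\Var_{\rho'}f=\frac12\iint(f(x)-f(y))^2d\rho'(x)\,d\rho'(y)$.
\end{proof}

Before proving Corollary \ref{cor.hazard}, we record that linear constraints are limits of even convex interactions. Suppose that the $V_i$ are even and finite on $\R$, with $e^{-V_i}$ integrable. For a linear subspace $\mathcal S\ne\{0\}$, let $\rho_{\mathcal S}$ be the probability measure with density proportional to $e^{-\sum_iV_i(x_i)}$ with respect to Lebesgue measure on $\mathcal S$.

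\begin{lem}\label{lem.sub}
The measures \eqref{eq.rho} with $W(x)=j\dist(x,\mathcal S)^2$ converge weakly to $\rho_{\mathcal S}$ as $j\to\infty$.
\end{lem}

\begin{proof}
Write $x=y+w/\sqrt j$ with $y\in\mathcal S$ and $w\in\mathcal S^\perp$. There are $c,C>0$ such that $\sum_iV_i(x_i)\ge c|x|-C$. In the variables $(y,w)$ the unnormalized density is thus at most $e^{C-c|y|-|w|^2}$, and dominated convergence applies.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor.hazard}]
(1) Let $x>0$ be a point where $a=V'(x)$ and $d=V''(x)$ exist. By concavity of $V'$, we have $V(x+s)-V(x)\le as+ds^2/2$ for $s\ge0$. In particular $(a,d)\ne(0,0)$. Set $m_k=\int_0^\infty s^ke^{-as-ds^2/2}ds$. Then
\[
\frac1{\kappa_\mu(x)}=\int_0^\infty e^{V(x)-V(x+s)}ds\ge m_0 .
\]
Integration by parts gives $am_0+dm_1=1$ and $am_1+dm_2=m_0$. Since $m_0m_2\ge m_1^2$,
\[
(a^2+2d)m_0^2=a^2m_0^2+2ad\,m_0m_1+2d^2m_0m_2\ge(am_0+dm_1)^2=1 .
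\]
Thus $\kappa_\mu(x)^2\le a^2+2d$, and Theorem \ref{thm.main} gives \eqref{eq.H} with $C=4$.

(2) Suppose that $V''(0)>0$. Then $V'^2+2V''$ is continuous and positive. Take $A$ such that $V''\le AV'^2$ for large $x$. Integrating the identity $-(e^{-V}/V')'=(1+V''/V'^2)e^{-V}$ over $[x,\infty)$ gives $\kappa_\mu(x)\le(1+A)V'(x)$ for large $x$. So $\kappa_\mu^2/(V'^2+2V'')$ is bounded on $[0,\infty)$, and Theorem \ref{thm.main} applies.

Conversely, suppose that \eqref{eq.H} holds for all $n$ and all even convex $W$. The hazard rate of a log-concave law is non-decreasing, so $\Var(n^{-1/2}\sum_iX_i)\le C/\kappa_\mu(0)^2$. Apply Lemma \ref{lem.sub} to the line spanned by $(1,\dots,1)$. The variance is lower semicontinuous under weak convergence, so
\[
\Var(\sqrt n\,S_n)\le C/\kappa_\mu(0)^2,
\]
where $S_n$ has density proportional to $e^{-nV}$. Normalize $V(0)=0$. If $V''(0)=0$, then $\int e^{-nV(s/\sqrt n)}ds\to\infty$ by Fatou's lemma. The density of $\sqrt n\,S_n$ then tends to $0$ uniformly, so its variance tends to infinity. This is a contradiction.
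\end{proof}

\subsection{Deviation inequalities}

The passage from a Poincar\'e inequality to the Laplace transform follows the classical iteration of \cite{AS,BobLed}.

\begin{proof}[Proof of Theorem \ref{thm.dev}]
Assume first that $G$ is smooth, bounded and $1$-Lipschitz, and let $g(x)=G(\Phi_1(x_1),\dots,\Phi_n(x_n))$. Since $\Phi_i'=|V_i'|$, we have
\[
\sum_i\frac{(\partial_ig)^2}{V_i'^2+2V_i''}\le1 .
\]
Theorem \ref{thm.main} gives $\Var G(Y)\le4$. Let $\Lambda(s)=\E e^{s(G(Y)-\E G(Y))}$ for $0\le s<1$. Applying Theorem \ref{thm.main} to $e^{sg/2}$ gives $(1-s^2)\Lambda(s)\le\Lambda(s/2)^2$. We iterate this and use $\Lambda(s2^{-k})^{2^k}\to1$:
\[
\log\Lambda(s)\le-\sum_{k\ge0}2^k\log\Big(1-\frac{s^2}{4^k}\Big)=\sum_{j\ge1}\frac{s^{2j}}{j(1-2^{1-2j})}\le\sum_{j\ge1}\frac{2s^{2j-1}}{2j-1}.
\]
The last inequality uses $2j\le2^{2j-1}$. We have proved
\begin{equation}\label{eq.laplace}
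\Var G(Y)\le4,\qquad\Lambda(s)\le\frac{1+s}{1-s}\quad(0\le s<1).
\end{equation}
By uniform approximation, \eqref{eq.laplace} holds for every bounded $1$-Lipschitz $G$. For a general $G$, apply it to $\max(-N,\min(G,N))$ and let $N\to\infty$. By Fatou's lemma, the first bound shows that $G(Y)\in L^2$. The means then converge, and the second bound passes to the limit as well. Markov's inequality with $s=r/(r+1)$ gives \eqref{eq.dev}.

Now let $M$ be an order statistic. The function $\Phi$ is odd and non-decreasing, so $\Phi(M)$ is the corresponding order statistic of $(Y_i)$ or of $(|Y_i|)$. This is a $1$-Lipschitz function of $Y$. For $x\ge b$, convexity gives $\Phi(x)-V(b)\ge V'(b)(x-b)$, which proves the tail bound in \eqref{eq.devM}. Moreover, for all $x$,
\begin{equation}\label{eq.slope}
|\Phi(x)-V(b)|\ge\frac{V(b)}{2b}\,|x-b| .
\end{equation}
Indeed, for $x\ge0$ the slope of $V$ between $x$ and $b$ is at least $V(b)/b$. For $x<0$ we have $V(b)+V(|x|)\ge\frac{V(b)}{b}\max(b,|x|)$. Together with $\Var\Phi(M)\le4$, inequality \eqref{eq.slope} proves the first bound in \eqref{eq.devM}.
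\end{proof}

\begin{rem}
For bounded $G$, both inequalities in \eqref{eq.laplace} are preserved under the weak limit of Lemma \ref{lem.sub}. The rest of the proof uses only \eqref{eq.laplace}. Hence Theorem \ref{thm.dev} also holds when $X$ has law $\rho_{\mathcal S}$.
\end{rem}

\section{Applications}\label{sec.app}

In this section $V_i(x)=V(x)=|x|^\alpha/\alpha$ on $\R$, with $\alpha>1$.

\subsection{Order statistics and $\ell^p$ norms}

The following corollary reduces superconcentration to a lower bound on the size of the statistic.

\begin{cor}\label{cor.power}
Let $X$ have law \eqref{eq.rho} with $W$ even and convex, or law $\rho_{\mathcal S}$. Let $M$ be an order statistic of $(X_i)$ or of $(|X_i|)$, or let $M=\|X\|_p$ with $2\alpha\le p\le\infty$. Suppose that $\p(M\ge m)\ge\eta$, where $m,\eta>0$ and $m^\alpha\ge4\alpha/\sqrt\eta$. Then
\[
\Var M\le\frac{C_\alpha}{m^{2\alpha-2}},\qquad\p(|M-\E M|\ge t)\le C_\alpha e^{-c_\alpha m^{\alpha-1}t},\quad t\ge0,
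\]
where $C_\alpha,c_\alpha>0$ depend only on $\alpha$.
\end{cor}

\begin{proof}
In each case $\Phi(M)$ is a $1$-Lipschitz function of $Y$. For the norms, this follows from $\Phi(\|X\|_p)=\|Y\|_{p/\alpha}$ and $p/\alpha\ge2$. By \eqref{eq.dev} and Chebyshev's inequality,
\[
\E\Phi(M)\ge V(m)-2/\sqrt\eta\ge V(m)/2 .
\]
So the number $b>0$ defined by $V(b)=\E\Phi(M)$ satisfies $b\ge m/2$. By \eqref{eq.slope},
\[
b^{\alpha-1}|M-b|\le2\alpha\,|\Phi(M)-\E\Phi(M)| .
\]
This gives $\E(M-b)^2\le16\alpha^2b^{2-2\alpha}$, and in particular $|\E M-b|\le4\alpha b^{1-\alpha}$. The tail bound now follows from \eqref{eq.dev} applied to $\pm\Phi(M)$.
\end{proof}

\subsection{Extremes of interacting variables}

Some restriction on $W$ is needed for the maximum to be large, since $W$ may confine $X$ to a small ball. A bound on the diagonal of its Hessian is enough.

\begin{prop}\label{prop.extreme}
Let $\alpha\ge2$, and let $W\in C^2(\R^n)$ be even and convex, with $\partial_{ii}W\le\beta$ for all $i$. Let $M=\max_iX_i$, or $M=\|X\|_p$ with $2\alpha\le p\le\infty$. There are $n_0,C,c>0$, depending only on $\alpha$ and $\beta$, such that for $n\ge n_0$
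\begin{equation}\label{eq.extreme}
\Var M\le\frac{C}{(\log n)^{2-2/\alpha}},\qquad\p(|M-\E M|\ge t)\le Ce^{-ct(\log n)^{1-1/\alpha}},\quad t\ge0 .
\end{equation}
\end{prop}

\begin{proof}
Given the other coordinates, $X_i$ has density proportional to $e^{-V(x)-hx-R(x)}$, for some $h\in\R$ and some function $R$ with $0\le R(x)\le\beta x^2/2$. Up to a common normalizing factor, the conditional density of $|X_i|$ therefore lies between $\cosh(hx)e^{-V(x)-\beta x^2/2}$ and $\cosh(hx)e^{-V(x)}$. Since $\cosh(hx)$ is non-decreasing on $[0,\infty)$, for $m\ge1$ we get
\[
\frac{\p(|X_i|>m\mid X_j,\,j\ne i)}{\p(|X_i|\le m\mid X_j,\,j\ne i)}\ge\frac{\int_m^\infty e^{-V(x)-\beta x^2/2}dx}{\int_0^\infty e^{-V(x)}dx}\ge e^{-C_0m^\alpha},
\]
with $C_0=C_0(\alpha,\beta)$. Take $m=(\log n/C_0)^{1/\alpha}$. Conditioning on one coordinate after another gives
\[
\p(\|X\|_\infty\le m)\le(1+1/n)^{-n}\le1/2 .
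\]
Since $X$ and $-X$ have the same law, $\p(M\ge m)\ge1/4$ in all cases. We conclude with Corollary \ref{cor.power}.
\end{proof}

\begin{rem}
For $W=0$, the maximum has Gumbel fluctuations on the scale $(\log n)^{1/\alpha-1}$ (cf. \cite{Lead}). So the order in \eqref{eq.extreme} cannot be improved in general, and Tanguy's bounds for the maximum keep their order under interaction. The choice $\alpha=4$, $W(x)=\frac12\langle Ax,x\rangle$ is the example of the introduction. It covers the convex lattice $\phi^4$ models on graphs of bounded degree, and also mean-field couplings, for which $\|A\|$ may be of order $n$. For $\alpha=2$ and $W=0$, the $\ell^p$ estimate recovers the bound $C/\log n$ of \cite{PVZ} for large $p$.
\end{rem}

\subsection{Random surfaces}

Our last example has hard linear constraints (see \cite{MP} for background). Consider a connected graph with $n$ vertices and degrees at most $\Delta$. The height is fixed to $0$ at one vertex, and the other heights $h_v$ have joint density proportional to
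\[
\exp\Big(-\sum_{\{v,w\}\ \mathrm{edge}}\frac{|h_v-h_w|^\alpha}{\alpha}\Big).
\]

\begin{prop}
For every $\alpha>1$, the maximal gradient $M=\max_{\{v,w\}\ \mathrm{edge}}|h_v-h_w|$ satisfies \eqref{eq.extreme} for $n\ge n_0$, where $n_0,C,c$ depend only on $\alpha$ and $\Delta$.
\end{prop}

\begin{proof}
Orient the edges. The vector of height differences has law $\rho_{\mathcal S}$, where $\mathcal S$ is the subspace of discrete gradients. Define $m>0$ by $\Delta V(4m)=\log n$.

Let $v$ be a free vertex, and condition on all other heights. Let $J$ be the set of values of $h_v$ for which all differences at $v$ are at most $m$ in absolute value. It is empty or an interval of length at most $2m$, so it is disjoint from $J+3m$. The unnormalized conditional density $\exp(-\sum_{w\sim v}V(h_v-h_w))$ is at most $1$ on $J$. On $J+3m$ it is at least $e^{-\Delta V(4m)}=1/n$. Thus $J$ has conditional probability at most $(1+1/n)^{-1}$.

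There is a set of at least $(n-1)/(\Delta+1)$ pairwise non-adjacent free vertices. Their heights are independent given the other heights. Hence, for $n\ge2$,
\[
\p(M\le m)\le(1+1/n)^{-(n-1)/(\Delta+1)}\le(2/3)^{1/(\Delta+1)}.
\]
Corollary \ref{cor.power} applies with $\eta=1-(2/3)^{1/(\Delta+1)}$ and $m=\frac14(\alpha\log n/\Delta)^{1/\alpha}$.
\end{proof}

On a tree the differences are independent, so the order is again optimal in general.

\section{Remarks and comparison with existing literature}

\subsection{Optimality of the weights}

The weight in Theorem \ref{thm.main} is already maximal for $n=1$ and $W=0$. The proof is the usual ground state substitution.

\begin{prop}\label{prop.opt}
Let $V\in C^2(\R)$ be convex, let $\mu$ be a probability measure with density proportional to $e^{-V}$, and put $q=V'^2+2V''$. Let $\tilde q\ge q$ be measurable, and suppose that $\Var_\mu f\le4\int f'^2/\tilde q\,d\mu$ for all bounded Lipschitz $f$. Then $\tilde q=q$ almost everywhere.
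\end{prop}

\begin{proof}
Replacing $\tilde q$ by $\min(\tilde q,q+1)$, we may assume that it is locally bounded. Let $\chi\in C_c^\infty(\R)$ and $F=\chi e^{V/2}$, and let $f$ be a primitive of $\tilde qF$. The function $F'-V'F$ has mean zero under $\mu$, so
\[
\int\tilde qF^2d\mu=-\int f\,(F'-V'F)\,d\mu\le2\Big(\int\tilde qF^2d\mu\Big)^{1/2}\Big(\int(F'-V'F)^2d\mu\Big)^{1/2}.
\]
In terms of $\chi$, this reads
\[
\int\tilde q\chi^2dx\le\int(2\chi'-V'\chi)^2dx=\int(4\chi'^2+q\chi^2)\,dx .
\]
Choose $\chi$ with $\chi(0)=1$, replace it by $\chi(\cdot/R)$ and let $R\to\infty$. Fatou's lemma gives $\int(\tilde q-q)\,dx=0$.
\end{proof}

\subsection{Comparison with existing literature}\label{sec.comp}

\subsubsection{Intertwinings and changes of metric}
The closest earlier inequality is the generalized Brascamp--Lieb inequality of Arnaudon, Bonnefont and Joulin \cite[Theorem 3.1]{ABJ}. For smooth potentials and the distortion matrix $\diag(e^{-V_i/2})$, it bounds $\Var f$ by $\E\langle Q^{-1}\nabla f,\nabla f\rangle$, where
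\[
Q=\nabla^2W+\diag\Big(\frac{V_i'^2}{4}+\frac{V_i''}{2}+\frac{V_i'\,\partial_iW}{2}\Big),
\]
provided that $Q$ is positive definite. This gives \eqref{eq.main} when $V_i'\,\partial_iW\ge0$, for instance when $W$ is unconditional. For a general even $W$ the last term has no sign. It is unbounded below already for $W(x)=(x_1-x_2)^2$ and $V_i(x)=x^2/2$. Product metrics are also used by Kolesnikov and Milman \cite{KM}, chiefly for unconditional measures. Our proof never meets the term $V_i'\,\partial_iW$: it uses \eqref{eq.point} and the global inequality \eqref{eq.lambda} instead of a pointwise curvature bound.

\subsubsection{Even perturbations and spectral gaps}
Barthe and Klartag \cite{BK} studied the unweighted Poincar\'e constant of even log-concave perturbations of product measures. They bounded it by $C(\log n)^{(2-\alpha)/\alpha}$ for $V(x)=|x|^\alpha$, $1\le\alpha\le2$. They also used measures concentrated near the diagonal as counterexamples, as we do in Corollary \ref{cor.hazard}.

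The idea of applying a Poincar\'e inequality to the derivatives in Bochner's formula, with parity removing their means, comes from \cite{CFM,Kla,BK}. There the derivatives of an even function are odd, so their means vanish, while odd functions are the difficult case. Here the multipliers $V_i'$ and $|V_i'|$ have the same modulus and opposite parities, so both cases are handled in the same way. A coordinatewise change of variables, parity and a bootstrap also appear in the work of Mikulincer and Zadik \cite{MZ} on unconditional measures.

The recent solution of the Kannan--Lov\'asz--Simonovits conjecture (cf. \cite{BKL}) bounds the Poincar\'e constant of a log-concave measure by the norm of its covariance, up to a universal factor. It gives a constant weight, and it does not apply to $Y$, whose law need not be log-concave. We do not use it.

\subsubsection{Improved Brascamp--Lieb inequalities}
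Improvements of the Brascamp--Lieb inequality for even test functions are proved in \cite{CFM,CR,CLR}. For even log-concave perturbations of the standard Gaussian measure, and even $f$, these give the constant weight $1/2$. Theorem \ref{thm.main} gives the weight $4/(2+x_i^2)$ for all $f$. This is larger near the origin, but it decays at infinity.

\subsubsection{Hypercontractivity and order statistics}
Talagrand's $L^1$--$L^2$ inequality \cite{Tal} is the usual route to superconcentration. It was extended by Cordero-Erausquin and Ledoux \cite{CL} to hypercontractive measures with a coordinatewise commutation property. Its gain over the Poincar\'e inequality is one logarithm, whereas \eqref{eq.extreme} has the exponent $2-2/\alpha$, which exceeds $1$ when $\alpha>2$.

The bounds of Boucheron and Thomas \cite{BT} rely on R\'enyi's representation, and hence on independence. For central order statistics of an independent sample they are sharper than \eqref{eq.devM}, which does not capture the order $1/n$ of the variance of the median.

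\end{document}
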